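# A SHORT CONVERGENCE PROOF FOR A NONSMOOTH OPTIMIZATION APPROACH TO NONLINEAR MULTICOMMODITY FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper treats Fukushima's algorithm for the dual of the convex cost multicommodity flow problem. His convergence theorem assumes that the dual objective, written for minimization, is bounded from below and that the positive definite scaling matrices are uniformly bounded. It states that the algorithm stops finitely at an approximately optimal point. We give a short and self-contained proof under the same assumptions, with a slightly smaller error bound. The inner iteration is handled by reflecting one trial point through another, and the error bound by testing one point of a line segment. No optimality conditions, bounds on subgradients or ε-subdifferentials are needed.

## 1. Introduction

Multicommodity flow problems with convex arc costs describe congestion in road and communication networks. Fukushima [6] proposed to solve them through the Lagrangian dual, which amounts to minimizing a nonsmooth convex function $F$ under lower bounds. His algorithm has major iterations, which decrease $F$, and inner iterations, which add cutting planes to a quadratic subproblem. The main theorem [6, Prop. 6] assumes that $F$ is bounded from below and that the positive definite matrices in the subproblems are bounded by a common constant $\lambda$. It asserts that the algorithm, run with tolerance $\varepsilon>0$, stops finitely at a point $u^k$ with

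$$F(u^k)\le F(u)+\sqrt{2\lambda\varepsilon}\,\|u-u^k\|+\varepsilon\qquad\forall u. \tag{1}$$

In this paper, we prove this theorem together with the two propositions on which it depends [6, Props. 4 and 5]. Each of the two substantial steps is reduced to convexity at three collinear points. The only facts quoted are that a bounded sequence in $\mathbb R^n$ has a convergent subsequence, and that a finite convex function on $\mathbb R^n$ is continuous and has a subgradient at every point [12, Cor. 10.1.1 and Thm. 23.4].

The proof in [6] obtains finiteness of the inner iteration from a convergence theorem for cutting planes, for which it refers to the argument of [5, Prop. 3]. It derives (1) from the sum formula for ε-subdifferentials [7]. The algorithm is of the kind now called a proximal bundle method, and such methods have since been analyzed in [2,3,4,9] and recently in [10,11]. Those analyses use the optimality conditions of the subproblem to estimate the growth of its value, and combine this with a bound on subgradients or a smoothness constant. Our argument needs none of these steps. On the other hand, it gives no rate for the inner iteration.

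Several of the ideas used here are old. Comparing two nearby trial points goes back to Cheney and Goldstein [1] and Kelley [8], whose compactness argument is the closest predecessor of Proposition 2. We replace its bound on the slopes of the cuts by a reflection, a device familiar from proofs of the continuity of convex functions. Testing a proximal problem along a segment is also known; see [13, Lemma 7.12] and [11, Prop. 3.1]. The descent estimate is that of [6]. What we contribute is the shorter proof obtained from the reflection and from a choice of test point that gives the error bound in one formula.

Section 2 states the flow problem, and Section 3 establishes the properties of $F$ that we use. Section 4 describes the algorithm and proves the theorem. Section 5 compares the proof with earlier ones and extends it to inexactly solved subproblems.

## 2. The Nonlinear Multicommodity Flow Problem

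Let $A$ be the arc set of a finite directed network and $K$ a finite set of commodities. Commodity $\kappa\in K$ has a demand $D_\kappa\ge0$ and a finite nonempty set $P_\kappa$ of chains from its origin to its destination. With chain flows $y_p$ and arc flows $x_a$, the problem is

$$
\begin{aligned}
\min\quad&\sum_{a\in A}f_a(x_a)\\
\text{s.t.}\quad&x_a=\sum_{\kappa\in K}\ \sum_{p\in P_\kappa:\,a\in p}y_p\quad\forall a\in A,\\
&\sum_{p\in P_\kappa}y_p=D_\kappa\quad\forall\kappa\in K,\qquad y\ge0 .
\end{aligned}\tag{2}
$$

We keep the assumptions of [6]. Each $f_a$ is a closed convex function whose effective domain is $[0,c_a)$ or $[0,c_a]$, where $0<c_a\le+\infty$. It is strictly convex and nondecreasing on this domain, and $f_a(x)/x\to+\infty$ as $x\to+\infty$ if $c_a=+\infty$. The right derivative of $f_a$ at $0$ is then finite and nonnegative. We denote it by $\alpha_a$ and put $\alpha=(\alpha_a)_{a\in A}$.

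## 3. Dual Problem and Its Properties

Let $f_a^*(s)=\sup_x\{sx-f_a(x)\}$ and define

$$F(u)=\sum_{a\in A}f_a^*(u_a)-\sum_{\kappa\in K}D_\kappa\min_{p\in P_\kappa}\sum_{a\in p}u_a ,\qquad u\in\mathbb R^A. \tag{3}$$

The dual problem to which the algorithm is applied is

$$\min\ F(u)\qquad\text{s.t.}\quad u\ge\alpha. \tag{4}$$

The recovery of an optimal flow from a solution of (4) is a separate matter [6, Prop. 3] and plays no part in the convergence theorem. We need only the following elementary facts, which also appear in [6, Sec. 3]. Write $u^+$ for the componentwise maximum of $u$ and $\alpha$.

**Proposition 1.** (i) $F$ is finite and convex on $\mathbb R^A$, hence continuous and everywhere subdifferentiable. (ii) $F(u^+)\le F(u)$ for every $u$.

**Proof:** We have $f_a\ge f_a(0)$, and either the domain of $f_a$ is bounded or $sx-f_a(x)\to-\infty$ as $x\to+\infty$. Thus $f_a^*$ is finite. Each $f_a^*$ is a supremum of affine functions, and each minimum in (3) is concave. This gives (i).

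Since $f_a(x)\ge f_a(0)+\alpha_ax$ for $x\ge0$, we have $f_a^*(s)=-f_a(0)$ for all $s\le\alpha_a$. Passing from $u$ to $u^+$ therefore leaves the first sum in (3) unchanged, and it shortens no chain. This gives (ii). □

If (2) has a feasible flow $x$ of finite cost, then the second sum in (3) is at most $u^Tx$, so that $F(u)\ge-\sum_af_a(x_a)$. In that case $F$ is bounded from below, as the theorem requires.

## 4. Algorithm for Solving the Dual Problem and Its Convergence

We first state the algorithm of [6]. Fix $\varepsilon>0$, $0<\beta<1$ and $0<m<1$. At major iteration $k$, a point $u^k\ge\alpha$ and a positive definite matrix $B_k$ are given. Put

$$q_k(z)=\tfrac12(z-u^k)^TB_k(z-u^k).$$

The trial points $z^0=u^k,z^1,z^2,\dots$ of this major iteration and arbitrary subgradients $g^j\in\partial F(z^j)$ define the cuts

$$\ell_j(z)=F(z^j)+(g^j)^T(z-z^j)\le F(z)\qquad\forall z\in\mathbb R^A.$$

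The $i$th subproblem is

$$\min\ \ q_k(z)+\max_{0\le j<i}\ell_j(z)\qquad\text{s.t.}\quad z\ge\alpha. \tag{5}$$

It has a solution because its objective is continuous and coercive. The procedure is as follows.

*Step 1:* Take any $u^1\ge\alpha$ and let $k=1$.

*Step 2:* Take $B_k$, let $z^0=u^k$, form $\ell_0$, and let $i=1$.

*Step 3:* Let $z^i$ be the solution of (5) and $\psi_i$ its optimal value.

*Step 4:* Stop if

$$F(u^k)\le\psi_i+\varepsilon. \tag{6}$$

*Step 5:* Go to Step 6 if

$$F(z^i)+q_k(z^i)-\psi_i\le\beta\{F(u^k)-\psi_i\}. \tag{7}$$

Otherwise form $\ell_i$, increase $i$ by one, and go to Step 3.

*Step 6:* Let $d^k=z^i-u^k$ and $\sigma_k=-(1-\beta)\varepsilon-q_k(z^i)$. Take any $t_k\ge1$ such that

$$u^k+t_kd^k\ge\alpha,\qquad F(u^k+t_kd^k)\le F(u^k)+mt_k\sigma_k. \tag{8}$$

Let $u^{k+1}=u^k+t_kd^k$, increase $k$ by one, and go to Step 2.

Apart from $z^i\ge\alpha$, we use only two facts about Step 3. Both are immediate from (5) and $\ell_j\le F$:

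$$\ell_j(z^i)+q_k(z^i)\le\psi_i\qquad(0\le j<i), \tag{9}$$

$$\psi_i\le F(z)+q_k(z)\qquad\forall z\ge\alpha. \tag{10}$$

The first two propositions below show that every major iteration can be completed.

**Proposition 2.** In each major iteration, some index $i$ passes test (6) or test (7).

**Proof:** Suppose that both tests fail for all $i\ge1$. Then

$$\psi_i<F(u^k)-\varepsilon,\qquad F(z^i)+q_k(z^i)-\psi_i>\beta\varepsilon .$$

Combining the first inequality with (9) for $j=0$, and the second with (9) for any $j<i$, we obtain

$$(g^0)^T(z^i-u^k)+q_k(z^i)<-\varepsilon,\qquad F(z^i)-\ell_j(z^i)>\beta\varepsilon. \tag{11}$$

As $B_k$ is positive definite, the first inequality in (11) shows that $\{z^i\}$ is bounded.

Now reflect $z^i$ through $z^j$. The cut $\ell_j$ is affine, equals $F$ at $z^j$, and nowhere exceeds $F$. Hence

$$\ell_j(z^i)=2F(z^j)-\ell_j(2z^j-z^i)\ge2F(z^j)-F(2z^j-z^i),$$

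and the second inequality in (11) gives

$$F(z^i)-2F(z^j)+F(2z^j-z^i)>\beta\varepsilon\qquad(j<i). \tag{12}$$

Let $j<i$ run through consecutive indices of a convergent subsequence of $\{z^i\}$. The three points in (12) have the same limit, so the left side tends to $0$ by continuity of $F$. This is a contradiction. □

**Proposition 3.** Whenever Step 6 is reached, $t_k=1$ satisfies (8). Every step length allowed there gives

$$F(u^{k+1})\le F(u^k)-m(1-\beta)\varepsilon. \tag{13}$$

**Proof:** Since (7) holds and (6) fails,

$$F(z^i)+q_k(z^i)\le F(u^k)-(1-\beta)\{F(u^k)-\psi_i\}<F(u^k)-(1-\beta)\varepsilon .$$

Thus $F(z^i)<F(u^k)+\sigma_k<F(u^k)+m\sigma_k$. Together with $z^i\ge\alpha$, this is (8) for $t_k=1$. Inequality (13) follows from (8), $t_k\ge1$ and $\sigma_k\le-(1-\beta)\varepsilon$. □

We come to the main theorem.

**Proposition 4.** Assume that $F$ is bounded from below and that, for some $\lambda>0$, the positive definite matrices $B_k$ satisfy $d^TB_kd\le\lambda\|d\|^2$ for all $d$ and $k$. Then the algorithm stops after finitely many inner and major iterations, and its last iterate $u^k$ satisfies

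$$F(u^k)\le F(u)+\sqrt{\varepsilon^2+2\lambda\varepsilon\|u-u^k\|^2}\qquad\forall u\in\mathbb R^A. \tag{14}$$

In particular, (1) holds.

**Proof:** Each major iteration is finite by Proposition 2. There are finitely many of them by (13), since $F$ is bounded from below. So the algorithm stops, with (6) satisfied.

Replacing $u$ by $u^+$ does not increase $F(u)$, by Proposition 1. Nor does it increase $\|u-u^k\|$, because $u^k\ge\alpha$. It therefore suffices to prove (14) for $u\ge\alpha$.

Put $r=\|u-u^k\|$ and $\Delta=F(u^k)-F(u)$. If $\Delta\le\varepsilon$, then (14) is clear. Otherwise let

$$t=\frac{2\varepsilon}{\Delta+\varepsilon}\in(0,1),\qquad z=u^k+t(u-u^k)\ge\alpha .$$

By (6), (10) and the convexity of $F$,

$$F(u^k)-\varepsilon\le F(z)+q_k(z)\le F(u^k)-t\Delta+\tfrac12\lambda t^2r^2 .$$

Substituting $\varepsilon=\tfrac12t(\Delta+\varepsilon)$ on the left and dividing by $t/2$, we get $\Delta-\varepsilon\le\lambda tr^2$. Multiplication by $\Delta+\varepsilon$ gives $\Delta^2-\varepsilon^2\le2\lambda\varepsilon r^2$, which proves (14). Finally, (1) follows from $\sqrt{\varepsilon^2+2\lambda\varepsilon r^2}\le\varepsilon+\sqrt{2\lambda\varepsilon}\,r$. □

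## 5. Remarks on the Proof

### 5.1. Comparison with earlier proofs

The original proof relies on the convergence of both $\psi_i$ and $F(z^i)+q_k(z^i)$ to $\min_{z\ge\alpha}\{F(z)+q_k(z)\}$. Proposition 2 never considers this minimum. It uses only (9), which says that $z^i$ respects the earlier cuts.

The bundle analyses proceed in three stages; see, for example, [4, Lemmas 2 and 10] and [10, Secs. 3.2 and 3.3]. They extract an aggregate cut from the optimality conditions of the subproblem, deduce a lower estimate of $\psi_{i+1}-\psi_i$, and relate that estimate to the model error through a bound on subgradients or a smoothness constant. This work yields rates and permits cuts to be discarded, but the present theorem requires neither. Here the three stages are replaced by (12), in which only values of $F$ occur. Even the monotonicity of $\psi_i$ is not used.

For the error bound, [6] converts the stopping test into an ε-subdifferential inclusion, applies the sum formula, and converts the result back into an inequality. We evaluate (10) at one point instead. We also note that inequality (29) of [6] states (10) for all $z$, whereas the subproblem provides it only for $z\ge\alpha$. The passage from $u$ to $u^+$ in Proposition 4 is what justifies the conclusion for all $u$.

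### 5.2. Inexact solution of subproblems (5)

The implementation in [6, Sec. 5.3] solves the subproblems only approximately and leaves the required accuracy unspecified. Since our proof does not use optimality conditions, it covers this case with almost no change.

**Proposition 5.** Fix $\tau$ with $0\le\tau<\beta\varepsilon$. Suppose that Step 3 returns any point $z^i\ge\alpha$ and any number $\psi_i$ which satisfy (10), and which satisfy (9) with $\psi_i+\tau$ in place of $\psi_i$. Then Propositions 2, 3 and 4 remain true.

**Proof:** Inequality (9) is used only to derive (11). The right sides of (11) now become $\tau-\varepsilon<0$ and $\beta\varepsilon-\tau>0$, and the latter replaces $\beta\varepsilon$ in (12). The rest of the argument is unchanged. □

For example, take weights $\mu_j\ge0$ with $\sum_{j<i}\mu_j=1$. Let $z^i$ minimize $q_k+\sum_{j<i}\mu_j\ell_j$ over $z\ge\alpha$, and let $\psi_i$ be the minimum. For diagonal $B_k$, this point is $z^i=(u^k-B_k^{-1}\sum_{j<i}\mu_jg^j)^+$, as in [6, Sec. 5.3]. Then (10) holds automatically, and the search for $\mu$ may be stopped as soon as

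$$\max_{j<i}\ell_j(z^i)-\sum_{j<i}\mu_j\ell_j(z^i)\le\tau .$$

## 6. Conclusion

We have proved the convergence theorem of [6] under its original assumptions. Finiteness of the inner iteration follows from (9) and a reflection, and the error bound follows from (10) at a single point of a segment. The same proof applies when the subproblems are solved inexactly in the sense of Proposition 5.
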